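\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Smax}{S_{\max}}

\title{A Short Proof of Cluster Separability for Linearized\\ Graph Neural Networks, with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hierarchical clustering recovers a partition exactly when every distance inside a cluster is smaller than every distance between clusters. Schnoering, Bresson and Vazirgiannis give a condition under which the embeddings of a linearized graph neural network have this property. Their statement puts the coefficient $1$ on the high-frequency gain of the filter, whereas their proof yields the coefficient $4$. In this note, (i) we prove the theorem with coefficient $2\sqrt2$ and a smaller perturbation term, from two one-line norm estimates and one identity; (ii) we show on six nodes that the statement with coefficient $1$ is false; (iii) we show that $2\sqrt2$ cannot be lowered. The only result we quote is Weyl's eigenvalue inequality.
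\end{abstract}

\section{Introduction}

\citet{sbv} refine clusters of Bitcoin addresses by embedding the addresses with a graph neural network (GNN) and cutting a dendrogram built on the embeddings. Their main theorem describes an idealized situation in which some cut returns the true clusters. We give a simpler proof of that theorem, after a necessary correction to its statement.

\paragraph{Cluster Separability.}
Points indexed by a partitioned set are \emph{cluster-separable} if, for some $0<r<s$, two points of the same cluster are always within Euclidean distance $r$, and two points of different clusters are always at least $s$ apart. Single, average and complete linkage then finish every cluster before joining two of them.

\paragraph{The Separability Condition.}
For $c\ge0$, and in the notation of Section~\ref{sec:theo}, consider the inequality
\begin{equation}\label{eq:source}
\op{XW}\,(c\,\beta+\alpha M)\;<\;\gamma\,\sigma_{\min}(U_k^\top XW)\Bigl(\sqrt{2/\Smax}-M\Bigr).
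\end{equation}
Theorem~2 of \citet{sbv} asserts that \eqref{eq:source} with $c=1$ makes the GNN embeddings cluster-separable. Its proof ends with an upper bound within clusters and a lower bound across clusters, each carrying an error $2\beta\op{XW}$. Comparing the two gives \eqref{eq:source} with $c=4$. The statement with $c=1$ turns out to be false, so we prove the theorem for exactly those $c$ for which it is true.

\paragraph{Contributions.}
\begin{enumerate}[noitemsep,leftmargin=25pt,topsep=2pt]
\item We give a short proof that \eqref{eq:source} suffices for every $c\ge2\sqrt2$. It allows arbitrary edge weights and replaces $M$ by a quantity at most $M/(2\sqrt k)$, where $k$ is the number of clusters.
\item We exhibit a six-node instance that satisfies \eqref{eq:source} with $c=1$, although two nodes of different clusters have the same embedding.
\item We show that no $c<2\sqrt2$ suffices.
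\end{enumerate}

\section{Related Work}

\paragraph{Perturbation of Spectral Embeddings.}
Comparing a graph with one whose components are the clusters is a classical way to analyze spectral clustering \citep{njw,luxburg}, usually through the $\sin\Theta$ theorem of \citet{dk}. \citet{bds} obtain row-wise bounds in this setting after aligning the two eigenbases.

\paragraph{Low-Pass Graph Filters.}
\citet{tremblay} compare distances between filtered random signals with spectral distances. They apply the filter to a difference of two coordinate vectors and control the low and high frequencies separately. We use the same device. \citet{wai} bound a $k$-means cost using the ratio denoted $\beta/\gamma$ below.

\paragraph{The Existing Proof.}
The proof of \citet{sbv} is the only one we know. It quotes the Frobenius-norm bound of \citet[Theorem~2]{yws}, which rests on Weyl's inequality, a Kronecker-product estimate for a Sylvester operator, and a singular value decomposition that produces a rotation aligning the eigenbases. The bound is then specialized to single rows and turned into bounds for pairs. A second passage from matrices to rows to pairs, after a split into low and high frequencies, handles the GNN.

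We keep the order of these two steps and the frequency split. The first step becomes a direct computation, with no Frobenius norm, Sylvester operator or rotation, and neither step needs a bound on single rows. The computation is an elementary case of the $\sin\Theta$ estimate, and we do not claim that estimate as new. In particular, bounding a residual by Weyl's inequality is also the opening move of \citet{yws}.

\section{Methodology}

Let $\delta_i$ be the $i$-th coordinate vector. Every distance between nodes $i$ and $j$ that concerns us is the length of a linear image of the single vector
\[
v=\delta_i-\delta_j,\qquad \|v\|_2=\sqrt2 .
\]
We therefore work with $v$ throughout. The spectral position of a node depends on a choice of eigenbasis, which is why comparing positions requires a rotation. The spectral distance is just the length of a projection of $v$. Working with $v$ also lowers the constant: an error operator costs $\sqrt2$ times its norm when applied to $v$, and twice its norm when applied to $\delta_i$ and $\delta_j$ separately.

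\section{Theoretical Guarantees}\label{sec:theo}

\paragraph{Notation.}
Let $G$ be an undirected graph with nonnegative edge weights, whose $n$ nodes are partitioned into $k\ge2$ clusters. (For $k=1$ there is nothing to separate.) Its Laplacian $L=D-A$ has eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$. The columns of $U_k\in\mathbb R^{n\times k}$ are any orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and $e_i^s=U_k^\top\delta_i$ is the spectral embedding of node $i$.

Let $L^\circ$ be the Laplacian of the \emph{ideal cluster graph}, the disjoint union of unit-weight cliques on the clusters. Write $\Smax$ for the largest cluster size and $g$ for the smallest cluster size other than $1$. Put
\[
\varepsilon=\op{L-L^\circ},\qquad
M=4\sqrt{2k}\Bigl(1-\frac1{\Smax}\Bigr)\varepsilon,\qquad
\eta=\frac{2\sqrt2\,\varepsilon}{g}.
\]

The GNN embedding $h_i$ is the $i$-th row of $H=p(L)Y$, written as a column, where $p$ is a polynomial and $Y=XW\in\mathbb R^{n\times m}$ is the product of the feature and weight matrices. Put
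\[
\alpha=\max_{\ell\le k}|p(\lambda_\ell)|,\quad
\beta=\max_{\ell>k}|p(\lambda_\ell)|,\quad
\gamma=\min_{\ell\le k}|p(\lambda_\ell)|,\quad
\sigma=\sigma_{\min}(U_k^\top Y)=\min_{\|x\|_2=1}\|Y^\top U_kx\|_2 .
\]
This is the sense in which the proof of \citet{sbv} uses $\sigma_{\min}$.\footnote{Thus $\sigma=0$ when $m<k$. Taking the least of the $m$ singular values instead would make the theorem false for every $c$. For two disjoint triangles as clusters, $Y$ the all-ones column and $p(t)=1-t/3$, that value is $\sqrt6$ and $\beta=M=0$, yet all embeddings coincide.}

If all clusters are singletons, we set $\eta=\beta=0$. Otherwise $1/g\le1/2\le1-1/\Smax$. In both cases,
\begin{equation}\label{eq:compare}
\eta\le \frac{M}{2\sqrt k}.
\end{equation}

\subsection{Results}

We begin with the spectral embeddings. Proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{th:lemma}
If $i$ and $j$ lie in the same cluster, then $\|e_i^s-e_j^s\|_2\le\eta$. If they lie in different clusters, then $\|e_i^s-e_j^s\|_2\ge\sqrt{2/\Smax}-\eta$.
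\end{lemma}

The spectral embeddings are thus cluster-separable when $\eta<1/\sqrt{2\Smax}$. By \eqref{eq:compare}, this contains Lemma~1 of \citet{sbv}. Passing the two bounds through the filter gives the main result.

\begin{theorem}\label{th:theorem}
The points $h_1,\dots,h_n$ are cluster-separable if
\begin{equation}\label{eq:main}
\op{Y}\bigl(2\sqrt2\,\beta+\alpha\eta\bigr)\;<\;\gamma\,\sigma\Bigl(\sqrt{2/\Smax}-\eta\Bigr).
\end{equation}
In particular, they are cluster-separable if \eqref{eq:source} holds for some $c\ge2\sqrt2$.
\end{theorem}

The case $c=4$ is what the earlier proof establishes. Theorem~\ref{th:theorem} also recovers the printed statement, with $c=1$, whenever $2\sqrt2\,\beta\le\alpha M$, and hence for every ideal low-pass filter. Indeed, \eqref{eq:compare} and $k\ge2$ then give $(2\sqrt2-1)\beta\le\alpha(M-\eta)$, so \eqref{eq:source} with $c=1$ implies \eqref{eq:main}. Without such a restriction, the coefficient cannot be improved.

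\begin{proposition}\label{th:sharp}
There are instances of the following kinds, each with $L=L^\circ$, $m\ge k$ and $\deg p=1$.
\begin{enumerate}[label=(\alph*),noitemsep,leftmargin=25pt,topsep=2pt]
\item On six nodes, \eqref{eq:source} holds with $c=1$, and two nodes of different clusters have the same GNN embedding.
\item For any given $0\le c<2\sqrt2$, \eqref{eq:source} holds, and the GNN embeddings are not cluster-separable.
\end{enumerate}
\end{proposition}

\subsection{Unweighted Graphs}

For unweighted graphs, the sufficiency of \eqref{eq:source} needs no perturbation argument at all. Suppose $\Smax\ge2$. The right side of \eqref{eq:source} must be positive, so $4\varepsilon\le M<\sqrt{2/\Smax}\le1$. An integer matrix of operator norm less than $1$ is zero, so $L=L^\circ$. The spectral distances are then exactly the ideal ones, and only the identity \eqref{eq:identity} below remains to be used.

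Condition \eqref{eq:main}, by contrast, admits unweighted graphs other than the ideal one. Take $k$ cliques of size $S>64$ and add a nonempty matching of edges between different cliques. Then $\varepsilon=2$, and $\lambda_k\le2<S-2\le\lambda_{k+1}$ by Weyl's inequality. Let $Y=I$, and let $p$ equal $1$ at the first $k$ eigenvalues and $0$ at the others. Condition \eqref{eq:main} becomes $8\sqrt2/S<\sqrt{2/S}$, which holds regardless of $k$.

\section*{Conclusion and Limitations}

Condition \eqref{eq:source} guarantees cluster separability if and only if $c\ge2\sqrt2$, and the guarantee follows from tracking the one vector $\delta_i-\delta_j$. Our optimality claim concerns the coefficient of $\beta$ and does not extend to $\eta$. Like the original, the theorem applies to linearized networks on graphs close to a union of cliques, and it requires at least as many embedding dimensions as clusters. It is not a guarantee for real transaction graphs.

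\appendix

\section{Proofs of Section~\ref{sec:theo}}\label{app:proofs}

Let $P=U_kU_k^\top$, let $P^\circ$ be the orthogonal projector that averages a vector over each cluster, and put $Q=I-P$ and $Q^\circ=I-P^\circ$. Weyl's inequality states that the $\ell$-th smallest eigenvalues of two real symmetric matrices differ by at most the operator norm of their difference \citep[Section~4.3]{hj}.

\subsection{Proof of Lemma~\ref{th:lemma}}

Let $v=\delta_i-\delta_j$ with $i\ne j$, so that $\|e_i^s-e_j^s\|_2=\|Pv\|_2$. If $i$ and $j$ share a cluster, then $P^\circ v=0$. If they lie in different clusters $C$ and $C'$, then $\|P^\circ v\|_2^2=1/|C|+1/|C'|\ge2/\Smax$. It therefore suffices to show that $\|Pv\|_2$ and $\|P^\circ v\|_2$ differ by at most $\eta$. We may assume $k<n$, since otherwise $P=P^\circ=I$.

On a cluster $C$, the matrix $L^\circ$ acts as $|C|\,Q^\circ$. Its kernel is thus the $k$-dimensional range of $P^\circ$, and its other eigenvalues are at least $g$. Weyl's inequality gives $\op{LP}=\lambda_k\le\varepsilon$ and $\lambda_{k+1}+\varepsilon\ge g$. Hence $g\|Q^\circ x\|_2\le\|L^\circ x\|_2$ and $g\|Qx\|_2\le\|(L+\varepsilon I)x\|_2$ for all $x$, and
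\begin{align*}
g\,\op{Q^\circ P}&\le\op{L^\circ P}\le\op{LP}+\varepsilon\le2\varepsilon,\\
g\,\op{QP^\circ}&\le\op{(L+\varepsilon I)P^\circ}\le\op{L^\circ P^\circ}+2\varepsilon=2\varepsilon.
\end{align*}
By transposition, $PQ^\circ v$ and $P^\circ Qv$ have length at most $(2\varepsilon/g)\sqrt2=\eta$. Now $Pv=PP^\circ v+PQ^\circ v$ gives $\|Pv\|_2\le\|P^\circ v\|_2+\eta$, and $P^\circ v=P^\circ Pv+P^\circ Qv$ gives $\|P^\circ v\|_2\le\|Pv\|_2+\eta$. \qed

\subsection{Proof of Theorem~\ref{th:theorem}}

Let $\Lambda=\operatorname{diag}(p(\lambda_1),\dots,p(\lambda_k))$. Splitting $v=\delta_i-\delta_j$ as $Pv+Qv$ gives
\begin{equation}\label{eq:identity}
h_i-h_j=Y^\top p(L)\,v=Y^\top U_k\Lambda\,(e_i^s-e_j^s)+Y^\top p(L)\,Qv .
\end{equation}
The first term on the right has length between $\gamma\sigma\|e_i^s-e_j^s\|_2$ and $\alpha\op{Y}\|e_i^s-e_j^s\|_2$. The second has length at most $\sqrt2\,\beta\op{Y}$. By Lemma~\ref{th:lemma},
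\begin{align*}
\|h_i-h_j\|_2&\le\alpha\op{Y}\,\eta+\sqrt2\,\beta\op{Y}&&\text{within a cluster},\\
\|h_i-h_j\|_2&\ge\gamma\sigma\bigl(\sqrt{2/\Smax}-\eta\bigr)-\sqrt2\,\beta\op{Y}&&\text{across clusters}.
\end{align*}
Condition \eqref{eq:main} says exactly that the first bound is smaller than the second. Since $\eta\le M$, it follows from \eqref{eq:source} whenever $c\ge2\sqrt2$. \qed

\subsection{Proof of Proposition~\ref{th:sharp}}

Let $G$ consist of two disjoint cliques on the clusters $\{1,\dots,S\}$ and $\{S+1,\dots,2S\}$, where $S\ge3$. Its eigenvalues are $0$ and $S$. For $0<\beta<1$, take $p(t)=1-(1-\beta)t/S$. Then $M=0$, $P=P^\circ$, $\alpha=\gamma=1$ and $p(L)=P+\beta Q$.

Take $X=I$ and $W=I-zz^\top$ for a unit vector $z$, so that $\op{Y}=1$. For a unit vector $x$ we have $\|Yx\|_2^2=1-(z^\top x)^2$. Minimizing over the range of $P$ gives $\sigma^2=1-\|Pz\|_2^2=\|Qz\|_2^2$. Thus \eqref{eq:source} reads
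\begin{equation}\label{eq:example}
c\,\beta<\|Qz\|_2\sqrt{2/S}.
\end{equation}
In both parts, $v=\delta_1-\delta_{S+1}$.

\paragraph{Part (a).}
Take $S=3$, $\beta=1/4$ and $z=(2,1,1,-2,-1,-1)^\top/\sqrt{12}$. Then
\[
Qz=\frac{(2,-1,-1,-2,1,1)^\top}{3\sqrt{12}},\qquad
p(L)\,v=\Bigl(I-\frac L4\Bigr)v=\frac{(2,1,1,-2,-1,-1)^\top}{4}.
\]
So $\|Qz\|_2=1/3$, and \eqref{eq:example} holds with $c=1$ because $1/16<2/27$. But $p(L)v$ is a multiple of $z$, so $h_1-h_4=Yp(L)v=0$.

\paragraph{Part (b).}
The vectors $a=Pv/\sqrt{2/S}$ and $b=Qv/\sqrt{2-2/S}$ are orthonormal. For $0<\theta<\pi/2$, take
\[
z=a\cos\theta+b\sin\theta,\qquad
\kappa=\sqrt2+\sqrt{2-2/S}\,\cos\theta,\qquad
\beta=\frac{\sqrt{2/S}\,\sin\theta}{\kappa}\in(0,1).
\]
Since $\|Qz\|_2=\sin\theta$, inequality \eqref{eq:example} says that $c<\kappa$. For $c<2\sqrt2$, this holds once $S$ is large and $\theta$ is small.

On the plane spanned by $a$ and $b$, the matrix $Y$ projects onto the unit vector $a\sin\theta-b\cos\theta$. As $p(L)v=\sqrt{2/S}\,a+\beta\sqrt{2-2/S}\,b$, we get
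\[
\|h_1-h_{S+1}\|_2=\Bigl|\sqrt{2/S}\,\sin\theta-\beta\sqrt{2-2/S}\,\cos\theta\Bigr|=\sqrt2\,\beta .
\]
The vector $w=\delta_2-\delta_3$ satisfies $Pw=0$ and $w^\top v=0$, so it is orthogonal to $a$, $b$ and $z$. Hence $h_2-h_3=Yp(L)w=\beta w$, which also has length $\sqrt2\,\beta$. A distance within a cluster equals a distance across clusters, so the embeddings are not cluster-separable. \qed

\end{document}
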